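# Uncomputability of Secure Simulation Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two parties who turn samples of one correlated pair into samples of another, securely and without communication. Whether this is possible is known to be decidable, while the best conversion rate from a general source has been known only through bounds. We prove that this rate is uncomputable. For every fixed nontrivial binary symmetric or binary erasure target with rational parameter, no algorithm approximates the capacity of a given rational source within an additive error of one. The proof uses the fact that secure outputs must be maximal correlation functions of the source. By prescribing the modal decomposition, we force every reduction, linear or not, to describe a finite system of permutations. We also show that, for binary symmetric targets and sources without a common part, any reduction with a small constant error can be made perfectly secure with no loss of rate.

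## I. Introduction

Secure computation consumes large amounts of correlated randomness, such as samples of a noisy channel. A cheap way to obtain them is to convert another correlation locally. This primitive was introduced by Khorasgani, Maji, and Nguyen [1] as *secure non-interactive simulation*, and by Agarwal et al. [2] as *secure non-interactive reduction*. It adds a privacy requirement to non-interactive simulation [3], [4]: neither party may learn more about the other's output than its own output reveals. Feasibility is now well understood. The sources that yield a binary symmetric or binary erasure pair were characterized in [5], and Bhushan et al. [6] gave an algorithm that decides feasibility for every source and target.

Much less is known about the number of target samples obtainable per source sample. The optimal rate was found in [1] between two erasure pairs and, under perfect security, between two symmetric pairs. For these two targets and an arbitrary source, [5] gave upper and lower bounds, and found instances where the optimal reductions are nonlinear. To our knowledge, determining the capacity has remained open. A further difficulty is that the corrections from approximate to perfect security in [1], [5], [6] treat a fixed target. They do not directly apply when the number of output samples grows.

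In this paper, we show that the capacity cannot be computed, even approximately, for either target. Our starting point is the result of Xu and Zheng [7] that maximal correlation functions are invariant under dependence preserving transformations. Security says that replacing a party's output by its whole view is such a transformation, so the parities of the outputs must be modes of the source. Spectral conditions of this kind also underlie [1], [2], [5], [6]. We use them in two ways. First, we show that for symmetric targets they need only be checked on boundedly many outputs at a time, so that statistical and perfect security have the same capacity. Second, we design sources whose singular values impose local matching rules on the outputs. These rules encode the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick [8], [9], whose inapproximability builds on [10]. Undecidability is known for channels with memory [11] and for network coding [12]. Here it arises with two parties, a memoryless source, and a fixed target.

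## II. Notations and Preliminaries

All alphabets are finite, and the marginals of a source are strictly positive. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the $L^2$ norm. For numbers or functions $z_j$ and an index set $J$, we write $z_J=\prod_{j\in J}z_j$.

### A. Modal Decomposition and Maximal Correlation

A *source* is the distribution $P$ of a pair $(X,Y)$. Its canonical dependence kernel has the modal decomposition [7]

$$\frac{P(x,y)}{P_X(x)P_Y(y)}-1=\sum_{i=1}^K\sigma_i f_i^*(x)g_i^*(y),$$

where $\sigma_1\ge\dots\ge\sigma_K>0$ and the maximal correlation functions $(f_i^*)$ and $(g_i^*)$ are orthonormal. We set $\sigma_1=0$ if $K=0$. We have $\sigma_1<1$ exactly when $X$ and $Y$ have no nonconstant common function.

Let $Tg=\mathbb E[g(Y)\mid X=\cdot\,]$, so that $T1=1$ and $Tg_i^*=\sigma_if_i^*$. We denote the adjoint by $T^*$ and the Moore–Penrose inverse by $T^+$. For $n$ independent letters, the corresponding operator is $T_n=T^{\otimes n}$.

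### B. Binary Features of Low Degree

A function of $X^n$ has *degree at most $d$* if it is a sum of functions of at most $d$ letters each. These functions form an invariant subspace of $T_nT_n^*$. On its orthogonal complement, $T_nT_n^*$ has norm at most $\sigma_1^{2(d+1)}$. By hypercontractivity [13, Ch. 10], there is $H=H(P_X,d)\ge1$, independent of $n$, such that $\mathbb E[p^4]\le H(\mathbb E[p^2])^2$ for all $p$ of degree at most $d$.

A *$k$-junta* is a $\{\pm1\}$-valued function of at most $k$ letters. We need a form of the Kindler–Safra theorem [14], [6], and include a known short argument (cf. [15]).

**Lemma 1.** *Let $U$ be a $\{\pm1\}$-valued function of $X^n$ and an independent variable $Z$. Suppose $\|U-p(X^n)\|\le\epsilon\le(32H)^{-1/2}$, where $p$ has degree at most $d$. Then $\|U-f(X^n)\|\le6\epsilon$ for some $\lceil16dH\rceil$-junta $f$.*

*Proof.* For $B\subseteq[n]$, let $\mathbb E_B$ average over the letters in $B$, and put $v(B)=\|p-\mathbb E_Bp\|^2$. Expanding $p$ in a product basis shows that $v$ is subadditive and that $\sum_iv(\{i\})\le d\|p\|^2\le4d$.

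Let $q$ be the change in $p$ when the letters in $B$ are resampled. It has degree at most $d$, satisfies $\mathbb E[q^2]=2v(B)$, and is within $2\epsilon$ of a $\{0,\pm2\}$-valued variable. Separating the events $|q|\le1$ and $|q|>1$ gives $\mathbb E[q^2]\le4\epsilon^2+\mathbb E[q^4]$. Hence $v(B)\le2\epsilon^2+2Hv(B)^2$, so $v(B)\le1/(4H)$ implies $v(B)\le4\epsilon^2$.

Now let $B=\{i:v(\{i\})\le1/(4H)\}$, which omits at most $16dH$ letters. Since $8\epsilon^2\le1/(4H)$, adding its elements one at a time gives $v(B)\le4\epsilon^2$. Thus $\|U-\mathbb E_Bp\|\le3\epsilon$, and we take $f$ to be the sign of $\mathbb E_Bp$. ∎

### C. Subgroup Tests

A *test* $\mathcal T=(S,\Gamma,\mathcal A)$ consists of a finite set $S$ of generators, a finite set $\Gamma$ of words over $S^\pm=S\cup S^{-1}$, and a family $\mathcal A$ of subsets of $\Gamma$. A *finite action* assigns to each generator a permutation of a finite nonempty set $\Omega$. A point $\omega\in\Omega$ *passes* if $\{\gamma\in\Gamma:\gamma\omega=\omega\}\in\mathcal A$. The *defect* $\operatorname{def}(\mathcal T)$ is the infimum, over finite actions, of the fraction of points that fail.

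**Fact 1** ([8], [9]). *There is an algorithm that maps a Turing machine $M$ to a test $\mathcal T_M$ and a rational $\theta_M>0$, such that $\operatorname{def}(\mathcal T_M)=0$ if $M$ halts and $\operatorname{def}(\mathcal T_M)\ge\theta_M$ otherwise.*

The tests in [8] choose one of finitely many such conditions at random. We impose all of them at once. This keeps a perfect action perfect and cannot decrease the failure probability.

## III. Secure Reductions and Fundamental Properties

### A. Security and Dependence Preservation

Fix $\rho\in(0,1)$. A target sample consists of a uniform sign and its product with an independent noise variable of mean $\rho$. The noise takes values in $\{\pm1\}$ for the *binary symmetric* target $\mathrm{BSS}_\rho$, and in $\{0,1\}$ for the *binary erasure* target $\mathrm{BES}_\rho$. Throughout, $Q$ is one of these targets. We set $\beta=2$ for the first and $\beta=1$ for the second.

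**Definition 1.** An *$(n,m)$ reduction* has views $\hat X=(X^n,Z)$ and $\hat Y=(Y^n,Z')$, where $Z,Z'$ are independent private random variables. Its outputs $U=(U_1,\dots,U_m)$ and $V=(V_1,\dots,V_m)$ are functions of $\hat X$ and $\hat Y$, respectively, with entries in the target alphabets. Let $(U^\circ,V^\circ)\sim Q^{\otimes m}$. The reduction is *$\delta$-secure* if there are randomized maps $\mathrm{Sim},\mathrm{Sim}'$ such that

$$(U,V)\approx(U^\circ,V^\circ),\quad(\hat X,V)\approx(\mathrm{Sim}(U^\circ),V^\circ),\quad(U,\hat Y)\approx(U^\circ,\mathrm{Sim}'(V^\circ)),$$

each within total variation distance $\delta$. The *capacity* $C(P\to Q)$ is the supremum of $\liminf_n m_n/n$ over sequences of $\delta_n$-secure $(n,m_n)$ reductions with $\delta_n\to0$.

Grouping letters into blocks gives

$$C(P^{\otimes q}\to Q)=q\,C(P\to Q).\tag{1}$$

We call a reduction *perfect* if it uses no private randomness, $(U,V)\sim Q^{\otimes m}$, and the Markov chains $X^n-U-V$ and $U-V-Y^n$ hold. It is then $0$-secure, since each simulator can sample a view given the output.

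The first chain says that $(X^n,V)$ arises from $(U,V)$ by a dependence preserving transformation in the sense of [7]. The second says the same of $(U,Y^n)$. All three pairs therefore share their maximal correlation functions, which are the normalized parities $U_J,V_J$. We need the following robust form of this statement (cf. [1], [5]).

**Proposition 1.** *In a $\delta$-secure reduction, every $J\subseteq[m]$ satisfies*

$$\big\|\mathbb E[V_J|\hat X]-\rho^{|J|}U_J\big\|^2\le12\delta,\qquad\big\|\mathbb E[U_J|\hat Y]-\rho^{(\beta-1)|J|}V_J\big\|^2\le12\delta.$$

*Proof.* Both differences are bounded by $2$, so it suffices to bound their $L^1$ norms by $6\delta$. Put $\lambda=\rho^{|J|}$, $\mu=\mathbb E[V_J|\hat X]$, and $h(\hat X)=\operatorname{sign}(\mu)\mathbb 1\{|\mu|>\lambda\}$.

The statistic $hV_J-\lambda|h|$ takes values in an interval of length $2$. Its mean under the simulated distribution is nonpositive, because $\mathbb E[V^\circ_J|U^\circ]=\lambda U_J^\circ$. Hence $\mathbb E(|\mu|-\lambda)_+\le2\delta$. We also have $\mathbb E[\mu U_J]=\mathbb E[U_JV_J]\ge\lambda-2\delta$. Therefore,

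$$\mathbb E|\mu-\lambda U_J|=2\,\mathbb E(\mu U_J-\lambda)_++\mathbb E[\lambda-\mu U_J]\le6\delta.$$

For $\mathrm{BSS}_\rho$, the second bound follows by symmetry. For $\mathrm{BES}_\rho$, put $\mu'=\mathbb E[U_J|\hat Y]$. The statistic $\operatorname{sign}(\mu')U_J$ has simulated mean at most $\mathbb E|V_J^\circ|=\lambda$, so $\mathbb E|\mu'|\le\lambda+2\delta$. Closeness of the outputs to the target gives $\mathbb E[|V_J|-2U_JV_J]\le-\lambda+4\delta$. We conclude from the pointwise inequality $|\mu'-V_J|\le|\mu'|+|V_J|-2\mu'V_J$. ∎

For boundedly many outputs at a time, these relations can be made exact.

**Proposition 2.** *Suppose $\sigma_1<1$. There are $k$ and positive numbers $\delta^{(1)},\delta^{(2)},\dots$, depending only on $P$ and $Q$, with the following property. If a $\delta^{(\ell)}$-secure $(n,m)$ reduction exists, then there are $k$-juntas $f_1,\dots,f_m$ of $X^n$ with*

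$$T_nT_n^*f_J=\rho^{\beta|J|}f_J\tag{2}$$

*for all $|J|\le\ell$. If $Q=\mathrm{BSS}_\rho$, there are also $k$-juntas $g_1,\dots,g_m$ of $Y^n$ such that, for all $|J|\le\ell$,*

$$T_ng_J=\rho^{|J|}f_J,\qquad T_n^*f_J=\rho^{|J|}g_J.\tag{3}$$

*Proof.* Consider a $\delta$-secure reduction and put $\eta=\sqrt{12\delta}$. Extend $T_n$ and $T_n^*$ to functions of the views by first averaging over the private randomness. These operators are contractions, so Proposition 1 gives

$$\|T_nT_n^*U_J-\rho^{\beta|J|}U_J\|\le2\eta.$$

Choose $d\ge1$ with $\sigma_1^{2(d+1)}\le\rho^2/2$. Since $\rho^\beta\ge\rho^2$, each $U_j$ is within $4\eta/\rho^2$ of a function of $X^n$ of degree at most $d$. For small $\delta$, Lemma 1 gives $k$-juntas with $\|U_j-f_j\|\le24\eta/\rho^2$, where $k$ does not depend on $\delta$. For $\mathrm{BSS}_\rho$, we obtain $g_j$ from $V_j$ in the same way.

By telescoping, $\|U_J-f_J\|\le24|J|\eta/\rho^2$, and likewise for $g_J$. Thus (2) and (3) hold up to errors of norm $O(\ell\eta/\rho^2)$. Each error involves at most $2k\ell$ letters. Its norm therefore belongs to a finite set that depends on $P,Q,\ell$, but not on $n$ or $m$. For sufficiently small $\delta$, all the errors vanish. ∎

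### B. From Statistical to Perfect Security

**Theorem 1.** *Suppose $\sigma_1<1$ and $Q=\mathrm{BSS}_\rho$. There is $\delta>0$, depending only on $P$ and $\rho$, such that for all $n$ and $m$, the existence of a $\delta$-secure $(n,m)$ reduction implies that of a perfect $(n,m)$ reduction.*

*Proof.* We apply Proposition 2 with a constant $\ell$ specified below, and show that (3) then holds for every $J$. Let $B_j$ be the set of letters on which $f_j$ or $g_j$ depends.

We first bound the number of sets $B_j$ that contain a given letter. Let $L$ be the operator on functions of $X$ that equals $-\log(TT^*)$ on the range of $T$ and the identity on its orthogonal complement. It is positive semidefinite. Since $\sigma_1<1$, its kernel consists of the constants. Write $L_i$ for its action on letter $i$, and put $e_i(f)=\langle f,L_if\rangle$.

There is $c>0$ such that $e_i(f)\ge c$ for every $k$-junta $f$ that depends on letter $i$, because there are finitely many such functions up to renaming letters. Expanding (2) in a product eigenbasis gives

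$$\sum_ie_i(f_J)=2|J|\log(1/\rho)=\sum_{j\in J}\sum_ie_i(f_j),\qquad|J|\le\ell.\tag{4}$$

Fix an integer $\ell_0>\max\{1,k\|L\|/c\}$, and require $\ell\ge\ell_0$. Suppose more than $\Delta_0$ of the $f_j$ depend on one letter. For a suitable $\Delta_0=\Delta_0(k,\ell_0)$, the sunflower lemma [16] gives a set $J$ of $\ell_0$ of them whose sets of relevant letters have the same pairwise intersection $B\ne\emptyset$. Repeated sets are allowed here.

For $i\notin B$, at most one of these functions depends on letter $i$. As they all have modulus one, $e_i(f_J)=\sum_{j\in J}e_i(f_j)$. Subtracting these terms from (4), we get

$$k\|L\|\ge\sum_{i\in B}e_i(f_J)=\sum_{j\in J}\sum_{i\in B}e_i(f_j)\ge\ell_0c,$$

a contradiction. The same argument applies to the $g_j$, after enlarging $\ell_0$ if needed. Hence each letter lies in at most $\Delta$ of the sets $B_j$, where $\Delta$ depends only on $P$ and $\rho$. We take $\ell=\max\{\ell_0,2k\Delta+1\}$.

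Next, let $\Pi=TT^+$ be the projection onto the range of $T$. For any $J$ and $i$, put $J_i=\{j\in J:i\in B_j\}$. By (3), $f_{J_i}$ is in the range of $T_n$, so it is fixed by the action of $\Pi$ on letter $i$. The other factors of $f_J$ do not depend on this letter. Hence $f_J$ is fixed by $\Pi$ on every letter. The same reasoning gives $T_n^+T_ng_J=g_J$ for every $J$.

We now prove $T_ng_J=\rho^{|J|}f_J$ by induction on $|J|$. Assume it for $J$, and take $j\notin J$. Define

$$G_j=T^{\otimes B_j}\,g_j\,(T^+)^{\otimes B_j},$$

where $g_j$ acts by multiplication. This operator acts only on the letters in $B_j$. We have $g_J=\rho^{|J|}T_n^+f_J$, and $\Pi$ fixes $f_J$ on the remaining letters. Therefore,

$$T_n(g_jg_J)=\rho^{|J|}G_jf_J.\tag{5}$$

Let $J'=\{j'\in J:B_{j'}\cap B_j\ne\emptyset\}$. Since $|J'|<\ell$, relation (3) holds for $J'$ and for $J'\cup\{j\}$. Applying (5) to $J'$ gives $G_jf_{J'}=\rho f_jf_{J'}$. Multiplication by $f_{J\setminus J'}$ commutes with $G_j$, so $G_jf_J=\rho f_jf_J$. Together with (5), this completes the induction. The second identity in (3) follows by symmetry.

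Finally, take $U_j=f_j(X^n)$ and $V_j=g_j(Y^n)$. Taking expectations in (3) gives $\mathbb E[U_J]=\rho^{2|J|}\mathbb E[U_J]$, so $U$ is uniform. The identities (3) also determine all conditional moments of $V$ given $X^n$, and of $U$ given $Y^n$. These are the moments of the target channel with inputs $U$ and $V$, respectively. The reduction is therefore perfect. ∎

Repeating a perfect reduction on independent blocks gives the following consequence.

**Corollary 1.** *If $\sigma_1<1$, then $C(P\to\mathrm{BSS}_\rho)$ is the supremum of $m/n$ over perfect $(n,m)$ reductions.*

**Example 1.** Let $P=\mathrm{BSS}_\sigma$ and $\rho=\sigma^q$ for a positive integer $q$. In a perfect reduction, $f_{[m]}$ is homogeneous of degree $qm$, so $qm\le n$. Parities of disjoint blocks attain this bound. Thus the rate $1/q$, obtained in [1] for perfect security, is also the capacity under statistical security.

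## IV. Port Systems and Sources With Prescribed Modes

We now construct sources whose capacity is the value of a packing problem. The matching rules are in the spirit of Wang tiles [17], except that no underlying grid is given.

### A. Port Systems

**Definition 2.** A *port system* $\Sigma$ consists of

- a finite set $\mathcal P$ of *ports*, each with a *class* in $[r]$;
- a set of unordered pairs of ports, called *conflicts*;
- finitely many *colors* $c$, each with an integer weight $w_c$ on unordered pairs of ports, which is nonzero only on pairs of equal class.

We write $w_0$ for the indicator of conflicts. For $A\subseteq[n]\times\mathcal P$, let $n_a(A)$ count its elements of class $a$. For $c=0$ or a color $c$, let $w_c(A)$ be the sum of $w_c(\{p,p'\})$ over all pairs $\{(i,p),(i,p')\}\subseteq A$.

**Definition 3.** An *$(n,m)$ wiring* is a family of disjoint sets $W_1,\dots,W_m\subseteq[n]\times\mathcal P$ such that

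- (W1) each $W_j$ has exactly one element of each class;
- (W2) $w_0(W_1\cup\dots\cup W_m)=0$;
- (W3) $w_c(W_j\cup W_{j'})=0$ for every color $c$ and all $j\ne j'$.

We call $i\in[n]$ an *input* and $j\in[m]$ an *output*. The supremum of $m/n$ over wirings is denoted by $\operatorname{val}(\Sigma)$.

Write $W(J)=\bigcup_{j\in J}W_j$. By (W1), no pair of equal class lies within one $W_j$. Hence (W3) gives $w_c(W(J))=0$ for every $J$ and every color $c$.

### B. Sources Induced by Port Systems

From now on, $\rho$ is rational. We choose rationals $\rho_1,\dots,\rho_r\in(0,1)$ with product $\rho$, and rationals $\tau_c$ close to $1$ for $c=0$ and for each color $c$. We require all these numbers to be multiplicatively independent.

Such a choice is effective. Starting from $\rho$, pick $\rho_1,\dots,\rho_{r-1}$ and then the $\tau_c$ in the form $1-1/q$. Each $q$ is a prime larger than all primes in the numbers picked before. Make the primes large enough that $\rho_1\cdots\rho_{r-1}>\rho$, and set $\rho_r=\rho/(\rho_1\cdots\rho_{r-1})$. Define

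$$\varphi(A)=\prod_{a\in[r]}\rho_a^{\,n_a(A)}\prod_c\tau_c^{\,w_c(A)},$$

where the second product includes $c=0$. By multiplicative independence, for every integer $q\ge0$,

$$\varphi(A)=\rho^q\iff n_a(A)=q\text{ for all }a,\ \text{ and }\ w_c(A)=0\text{ for all }c.\tag{6}$$

Let $N$ take values in $\{\pm1\}^{\mathcal P}$ if $Q=\mathrm{BSS}_\rho$, and in $\{0,1\}^{\mathcal P}$ if $Q=\mathrm{BES}_\rho$. We prescribe its moments by $\mathbb E[N_A]=\varphi(A)$ for all $A\subseteq\mathcal P$. These equations have a unique solution for the point masses, which is rational and depends continuously on the $\tau_c$. When all $\tau_c=1$, it is a strictly positive product distribution. We take the $\tau_c$ close enough to $1$ to keep it strictly positive, which can be checked exactly.

The source $P_\Sigma$ has $X$ uniform on $\{\pm1\}^{\mathcal P}$ and $Y_p=X_pN_p$, with $N$ independent of $X$. For $n$ letters and $A\subseteq[n]\times\mathcal P$, we have $\mathbb E[Y_A|X^n]=\varphi(A)X_A$ and $\mathbb E[X_A|Y^n]=\varphi(A)^{\beta-1}Y_A$. Thus

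$$T_nT_n^*x_A=\varphi(A)^\beta x_A.\tag{7}$$

Since $N$ has full support, $\varphi(A)<1$ for $A\ne\emptyset$, and so $\sigma_1<1$.

**Theorem 2.** *For either target, $C(P_\Sigma\to Q)=\operatorname{val}(\Sigma)$.*

*Proof.* Given a wiring, set $U_j=X_{W_j}$ and $V_j=Y_{W_j}=U_jN_{W_j}$. The sets $W_j$ are disjoint and nonempty, so $U$ is uniform. The variables $N_{W_j}$ are independent of $X^n$, and their joint moments are $\varphi(W(J))=\rho^{|J|}$. They are therefore independent copies of the target noise. This gives the correct output distribution and the chain $X^n-U-V$.

For $\mathrm{BSS}_\rho$, the chain $U-V-Y^n$ follows by symmetry. For $\mathrm{BES}_\rho$, the erased signs are independent and uniform given $Y^n$. So are the $U_j$ with $V_j=0$, while the others satisfy $U_j=V_j$. The reduction is thus perfect in both cases, and $C(P_\Sigma\to Q)\ge\operatorname{val}(\Sigma)$.

For the converse, take a $\delta^{(2)}$-secure $(n,m)$ reduction and the functions $f_j$ of Proposition 2. We construct an $(n,m)$ wiring. By (2), (6), and (7), for $|J|\le2$, every monomial $x_A$ occurring in $f_J$ has $n_a(A)=|J|$ and $w_c(A)=0$ for all $a$ and $c$.

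For $u\in[n]\times\mathcal P$, let $x^u$ be $x$ with coordinate $u$ flipped, and put $\partial_uf(x)=(f(x)-f(x^u))/2$. This operator keeps exactly the monomials that contain $u$. Hence, for $|J|\le2$,

$$\sum_{u\text{ of class }a}\partial_uf_J=|J|f_J,\qquad\sum_{\{u,v\}}w_c(\{u,v\})\,\partial_u\partial_vf_J=0.\tag{8}$$

The second sum is over pairs at a common input.

Let $\mathbf 1$ be the all-ones point, and define

$$W_j=\{u:f_j(\mathbf 1^u)\ne f_j(\mathbf 1)\}.$$

Evaluate the first identity in (8) at $\mathbf 1$. For $J=\{j\}$, it gives (W1). For $J=\{j,j'\}$, it shows that the symmetric difference of $W_j$ and $W_{j'}$ has $2r$ elements. The sets are therefore disjoint.

Now suppose $w_c(\{u,v\})\ne0$ for some $c$. The pair is a conflict or has equal classes, so no monomial of $f_j$ contains it. Thus $\partial_u\partial_vf_j=0$, which gives

$$f_j(\mathbf 1^{uv})/f_j(\mathbf 1)=1-2\,|\{u,v\}\cap W_j|.$$

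The left side is $\pm1$, so the intersection has at most one element. It follows that $f_j(x)=f_j(\mathbf 1)\,x_{W_j}$ at the four points $\mathbf 1,\mathbf 1^u,\mathbf 1^v,\mathbf 1^{uv}$. Multiplying over $j\in J$, we obtain

$$\partial_u\partial_vf_J(\mathbf 1)=f_J(\mathbf 1)\,\mathbb 1\{u,v\in W(J)\}.$$

The second identity in (8) now reads $w_c(W(J))=0$ for $|J|\le2$. This is (W3). It also gives (W2), since a conflict meets at most two of the sets. ∎

**Remark 1.** The proof does not require the $f_j$ to be parities. Their first and second differences at a single point already define a wiring of the same rate.

### C. Port Systems Induced by Tests

Fix a test $\mathcal T=(S,\Gamma,\mathcal A)$. Let $R\ge1$ bound the lengths of the words in $\Gamma$. Let $r$ be the number of words over $S^\pm$ of length at most $2R+2$, including the empty word. Each input will describe the neighborhood of one point of an action, with points named by labels in $[r]$.

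**Definition 4.** A *chart* $t$ consists of a root $a$, sets $I\subseteq\bar I\subseteq[r]$ with $a\in I$, and a map $S^\pm\times I\to\bar I$, written $(s,b)\mapsto s\cdot b$, such that

- (C1) every word of length at most $R$, applied letter by letter to $a$, stays in $I$;
- (C2) $s^{-1}\cdot(s\cdot a)=a$ for all $s\in S^\pm$;
- (C3) $\{\gamma\in\Gamma:\gamma\cdot a=a\}\in\mathcal A$.

For $b\in I$, define the neighbor list $\nu_b=(s\cdot b)_{s\in S^\pm}$ and the set

$$\Lambda_b=\Big(\big(\{b\}\cup\{s\cdot b:s\in S^\pm\}\big)\times\{0,1,2\}\Big)\setminus\{(b,0)\}.$$

This set is determined by $b$ and $\nu_b$, and has at least two elements.

There are finitely many charts, and they can be listed. The system $\Sigma(\mathcal T)$ has a port $(t,b,h)$ for every chart $t$, every $b\in[r]$, and every $h\in\{0,1,2\}$. Its class is the root of $t$ if $b\in\bar I$, and is $b$ otherwise. Two ports conflict when they belong to different charts.

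For each chart $t$ with root $a$, and each $b\in I\setminus\{a\}$, we assign the following weights.

- *Queries:* for $z\in\Lambda_b$, the pair $\{(t,b,0),(t,z)\}$ has weight $+1$ in the color $(a,b,\nu_b,z)$.
- *Answers:* for $z\in\Lambda_a$, the pair $\{(t,a,0),(t,z)\}$ has weight $-1$ in the color $(b,a,\nu_a,z)$.

All other color weights are zero. Both ends of each of these pairs have class $a$, as Definition 2 requires.

**Proposition 3.** *For every test $\mathcal T$,*

$$\frac{\operatorname{def}(\mathcal T)}{r(1+2R|\Gamma|)}\le3-\operatorname{val}(\Sigma(\mathcal T))\le3r\operatorname{def}(\mathcal T).\tag{9}$$

*Proof.* We begin with the right inequality. Take an action on $\Omega$ in which a fraction $\epsilon$ of the points fail, and measure distances by word length. By greedy coloring, there is a labeling $\operatorname{lab}:\Omega\to[r]$ under which distinct points within distance $2R+2$ have distinct labels.

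For $x\in\Omega$, let $t_x$ have root $\operatorname{lab}(x)$. Let $I$ and $\bar I$ be the label sets of the balls of radii $R$ and $R+1$ around $x$. Put $s\cdot\operatorname{lab}(y)=\operatorname{lab}(sy)$ for $y$ in the smaller ball. Then (C1) and (C2) hold, and (C3) holds exactly when $x$ passes. For the moment, enlarge the port system by dropping (C3).

Take $\Omega$ as the inputs and $\Omega\times\{0,1,2\}$ as the outputs. The output $(y,h)$ receives

- the port $(t_x,\operatorname{lab}(y),h)$ of each input $x$ within distance $R+1$ of $y$;
- the port $(t_y,b,h)$ of input $y$, for each $b$ outside the set $\bar I$ of $t_y$.

The first group supplies each class in that set $\bar I$ once, and the second supplies the other classes. No port is assigned twice, and each input uses one chart. Thus (W1) and (W2) hold.

For (W3), take an ordered pair $(x,y)$ of distinct points within distance $R$. Put $b=\operatorname{lab}(y)$. The charts $t_x$ and $t_y$ have the same list $\nu_b$. Each $z\in\Lambda_b$ has the form $(\operatorname{lab}(y'),h)$ for a unique $y'$ equal or adjacent to $y$. In the color $(\operatorname{lab}(x),b,\nu_b,z)$, input $x$ has a query and input $y$ has an answer. Both join the outputs $(y,0)$ and $(y',h)$. This matches all queries in use with all answers in use, which proves (W3).

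Now delete every output $(y,h)$ with $y$ within distance $R+1$ of a failing point. The remaining outputs use only charts satisfying (C3), so they form a wiring of $\Sigma(\mathcal T)$. At least $3(1-r\epsilon)|\Omega|$ outputs remain. This proves the right inequality.

For the left inequality, take an $(n,m)$ wiring. By (W2), each input uses ports of at most one chart. Call it *full* if it uses all $3r$ ports of that chart. Exactly $rm$ ports are in use, so the number $n'$ of inputs that are not full satisfies

$$n'\le r(3n-m).\tag{10}$$

Suppose input $i$ uses a chart $t$ with root $a$. Let $\operatorname{out}(i,b,h)$ be the output that receives its port $(t,b,h)$. Let $\operatorname{in}(i,b)$ be the input that supplies class $b$ to the output $\operatorname{out}(i,b,0)$. Put $s*i=\operatorname{in}(i,s\cdot a)$. These quantities are defined whenever the relevant port is in use. We claim that, for full $i$ and $b\in I$,

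$$\operatorname{in}(i,b)\text{ uses a chart with root }b,\qquad s*\operatorname{in}(i,b)=\operatorname{in}(i,s\cdot b)\ \text{ for all }s\in S^\pm.\tag{11}$$

Since $\operatorname{in}(i,a)=i$, this holds for $b=a$. Otherwise, put $i'=\operatorname{in}(i,b)$, $j=\operatorname{out}(i,b,0)$, and $j_z=\operatorname{out}(i,z)$ for $z\in\Lambda_b$. These outputs are all distinct, because the corresponding ports have the same class.

A query of color $(a,b,\nu_b,z)$ joins $j$ and $j_z$. By (W3), an answer of that color joins them too. Its ends have class $b$, so it lies at the input $i'$. Therefore the chart of $i'$ has root $b$ and the same list $\nu_b$, and

$$\{\operatorname{out}(i',b,0),\operatorname{out}(i',z)\}=\{j,j_z\}\qquad\text{for all }z\in\Lambda_b.$$

As $|\Lambda_b|\ge2$, this forces $\operatorname{out}(i',b,0)=j$ and $\operatorname{out}(i',z)=j_z$. In particular, $\operatorname{out}(i',s\cdot b,0)=\operatorname{out}(i,s\cdot b,0)$ for every $s$, which proves (11).

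By (11) and (C2), $s^{-1}*(s*i)=i$ for every full $i$. Hence $i\mapsto s*i$ is injective on full inputs. Let $F_s$ be the set of full $i$ for which $s*i$ is also full. It omits at most $2n'$ inputs. The maps given by $s$ and $s^{-1}$ are mutually inverse bijections between $F_s$ and $F_{s^{-1}}$. Extending one bijection to a permutation for each $s\in S$, we obtain an action on $[n]$.

Call a full input $i$ *clean* if, when any word of $\Gamma$ is applied to it, every letter $s$ is applied at a point of $F_s$. Words act by permutations, so at most $n'+2n'R|\Gamma|$ inputs are not clean.

For clean $i$, induction along the word using (11) and (C1) gives $\gamma i=\operatorname{in}(i,\gamma\cdot a)$ for all $\gamma\in\Gamma$. By the first part of (11), this equals $i$ exactly when $\gamma\cdot a=a$. Thus $i$ passes, by (C3). Combining this with (10), we get

$$\operatorname{def}(\mathcal T)\le r(1+2R|\Gamma|)(3-m/n).$$

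Taking the supremum of $m/n$ completes the proof. ∎

## V. Computing the Capacity

### A. Inapproximability

We can now prove the main result.

**Theorem 3.** *Fix a rational $\rho\in(0,1)$, and let $Q$ be $\mathrm{BSS}_\rho$ or $\mathrm{BES}_\rho$. There is an algorithm that maps a Turing machine $M$ to an integer $c_M$ and a source $P_M$, with rational probabilities and $\sigma_1<1$, such that*

1. *if $M$ halts, then $C(P_M\to Q)=c_M$;*
2. *if $M$ does not halt, then $C(P_M\to Q)\le c_M-3$.*

*Consequently, no algorithm computes $C(P\to Q)$ within an additive error of one for all rational sources $P$.*

*Proof.* Compute $\mathcal T_M$ and $\theta_M$ from Fact 1. Then compute $\Sigma=\Sigma(\mathcal T_M)$ and $P_\Sigma$. By Theorem 2 and (9), the capacity of $P_\Sigma$ is $3$ if $M$ halts. Otherwise it is at most $3-\theta$, where

$$\theta=\frac{\theta_M}{r(1+2R|\Gamma|)}.$$

Set $q=\lceil3/\theta\rceil$, $P_M=P_\Sigma^{\otimes q}$, and $c_M=3q$. Tensor powers preserve $\sigma_1$, and both claims follow from (1). An estimate with error at most one would decide whether $M$ halts. ∎

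Theorem 3 rules out every general capacity formula that can be evaluated to a prescribed accuracy, including the usual single-letter expressions with computable cardinality bounds. The source alphabets grow with $M$. The theorem does not exclude formulas for particular small sources, or approximation within a constant factor.

For symmetric targets, Theorem 1 also gives a matching upper bound on the difficulty.

**Corollary 2.** *Fix a rational $\rho\in(0,1)$, and consider rational sources with $\sigma_1<1$.*

1. *Approximating $C(P\to\mathrm{BSS}_\rho)$ to a given accuracy is Turing equivalent to the halting problem.*
2. *No computable function of $P$ bounds the block length that a perfect reduction needs to come within one of the capacity.*

*Proof.* A perfect reduction has $2^m\le|\mathcal X|^n$, where $\mathcal X$ is the alphabet of $X$. So the perfect reductions of each block length can be listed by exact arithmetic. By Corollary 1, the capacity exceeds a given rational number exactly when a search through these lists finds a larger rate. A halting oracle therefore approximates the capacity, and Theorem 3 gives the converse. A computable bound on the block length would give an approximation within one by a finite search, contradicting Theorem 3. ∎

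### B. Undecidability From the Word Problem

Only the computable gap in Theorem 3 relies on Fact 1. Undecidability of the exact value already follows from a classical theorem of Kharlampovich [18]: some finitely presented solvable group has an undecidable word problem.

**Proposition 4.** *For each target $Q$ in Theorem 3, it is undecidable whether a given rational source satisfies $C(P\to Q)=3$.*

*Proof.* Fix a finite presentation of such a group. Given a word $\gamma$, let a point pass the test $\mathcal T$ when every relator fixes it and $\gamma$ moves it.

Suppose $\gamma$ is nontrivial in the group. Solvable groups are amenable, so the group has a Følner sequence. On each Følner set, extend the partial left translations by the generators to permutations. The fraction of passing points tends to one, so $\operatorname{def}(\mathcal T)=0$.

Suppose instead that $\gamma$ is trivial. In the free group, it is then a product of some number $q$ of conjugates of relators and their inverses. Consider an action with failing fraction $\epsilon$. Each relator moves only failing points, so $\gamma$ moves at most a fraction $q\epsilon$ of the points. It also moves every passing point, so $1-\epsilon\le q\epsilon$. Hence $\operatorname{def}(\mathcal T)\ge1/(q+1)$.

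By Theorem 2 and (9), the capacity of $P_{\Sigma(\mathcal T)}$ equals $3$ exactly when $\gamma$ is nontrivial. ∎
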